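# The Limits of Distributed Subset Selection for Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for sparse regression, such as DPOSS and GREEDI, divide $n$ variables among $m\ge2$ machines, let each machine forward a few of them, and select $k$ of the forwarded variables. We ask how well any such algorithm can approximate the optimal $R^2$ when the number of forwarded variables does not grow with $n$. The only assumption on the data is that the $2k$-sparse eigenvalues of the covariance matrix are at least $\lambda\in(0,1)$. For arbitrary partitions, fixed $\lambda$ and $k\to\infty$, we prove that the best ratio is $(4+o(1))\frac{\lambda}{(1-\lambda)k}$. The $1/k$ term in the guarantee of DPOSS is therefore unavoidable, even with two machines. For random partitions, let $K=1+\frac{1-\lambda}{\lambda}\min\{m,k\}$. We prove that the best ratio lies between $1/(8K)$ and $O(\log^3K/K)$ whenever $2\le K\le 2^{k-1}$. Hence random partitioning does not give a constant ratio, as it does for submodular objectives.

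## 1 Introduction

Sparse regression asks for $k$ out of $n$ observation variables that best predict a target variable [Miller, 2002]. Its objective $R^2$ is monotone but not submodular. Still, if the $2k$-sparse eigenvalues of the covariance matrix are at least $\lambda$, then both the greedy algorithm [Das and Kempe, 2011] and the Pareto optimization algorithm POSS [Qian *et al.*, 2015] achieve the ratio $1-e^{-\lambda}$.

For data spread arbitrarily over $m$ machines, Qian *et al.* [2018] proposed the two-round algorithm DPOSS. Under the same eigenvalue assumption, their theorem gives the ratio $(1-e^{-\lambda})\max\{\alpha/m,\lambda/k\}$. Here $\alpha$ measures diminishing returns, and it can be zero for any $\lambda<1$. The guarantee is then only of order $1/k$. Their experiments, which use random partitions, show almost no loss against centralized POSS.

Results for submodular objectives suggest much room for improvement. There, the distributed greedy algorithm GREEDI [Mirzasoleiman *et al.*, 2013] achieves $\Omega(1/\min\{m,\sqrt k\})$ on arbitrary partitions and a constant on random ones [Barbosa *et al.*, 2015; Mirrokni and Zadimoghaddam, 2015]. For regression on arbitrary partitions, the strongest impossibility bound we know is $O(\log k/\sqrt k)$ [Altschuler *et al.*, 2016], which parallels the bound of Indyk *et al.* [2014] for coverage. On random partitions, the known guarantees depend on a condition number [Altschuler *et al.*, 2016] or a subadditivity ratio [Khanna *et al.*, 2017]. Either can cost a factor of order $k$ when only the smallest eigenvalue is controlled.

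In this paper, we bound the ratio of every algorithm that selects its output from the variables forwarded in the first round, provided that their number does not grow with $n$.

- **Arbitrary partitions.** For fixed $\lambda$ and $k\to\infty$, the best ratio is $(4+o(1))\frac{\lambda}{(1-\lambda)k}$ for every $m\ge2$. A new analysis shows that GREEDI attains it.
- **Random partitions.** With $K=1+\frac{1-\lambda}{\lambda}\min\{m,k\}$, a polynomial-time algorithm that knows $\lambda$ achieves $1/(8K)$. Every algorithm has ratio $O(\log^3K/K)$ if $2\le K\le2^{k-1}$. For fixed $\lambda$, large $k$ and $m\gg k^2$, randomness does not even improve the leading constant.

Thus, for fixed $\lambda$, the worst-case ratio of DPOSS can be improved by at most a constant factor on arbitrary partitions, and by at most a factor polylogarithmic in $\min\{m,k\}$ on random ones.

Sections 2 and 3 define the problem and the class of algorithms. Section 4 constructs the hard instances, and Section 5 gives the algorithms and the resulting characterization. Section 6 concludes.

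## 2 Sparse Regression

All variables have expectation 0 and variance 1. We regard them as unit vectors, with covariance as the inner product. Let $P_S$ be the orthogonal projection onto the span of a set $S$ of variables.

**Definition 1** (Sparse Regression). *Given a set $V$ of $n$ observation variables, a target variable $z$ and a budget $k\le n$, find $S\subseteq V$ with $|S|\le k$ that maximizes $f(S)=R^2_{z,S}=\|P_Sz\|^2$.*

Let $O$ be an optimal subset and $OPT=f(O)$, which we assume is positive. Let $C$ be the covariance matrix of $V$, and let $b(x)=\langle x,z\rangle$ for $x\in V$. Their restrictions to $S$ are $C_S$ and $b_S$.

**Definition 2** ($\lambda$-Regular Instance). *For $\lambda\in(0,1)$, an instance is $\lambda$-regular if $C_S\succeq\lambda I$ whenever $|S|\le2k$.*

Throughout, $k,m\ge2$, and we write
$$\mu=1-\lambda,\qquad Q=C-\lambda I,\qquad K_q=1+\mu q/\lambda .$$
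On a $\lambda$-regular instance, $Q$ has diagonal entries $\mu$ and is positive semidefinite on any $2k$ coordinates. For $|S|\le2k$ we have the standard identities
$$f(S)=b_S^\top C_S^{-1}b_S=\max_{\mathrm{supp}(\theta)\subseteq S}\big(2b^\top\theta-\theta^\top C\theta\big).\tag{1}$$
We denote the maximizer for $S=O$ by $\beta$. It satisfies
$$b^\top\beta=\beta^\top C\beta=OPT,\qquad\|\beta\|^2\le OPT/\lambda .\tag{2}$$

## 3 Distributed Algorithms

The set $V$ is partitioned into $V_1,\dots,V_m$. In a *random partition*, each variable chooses its machine independently and uniformly. DPOSS runs POSS with budget $k$ on each $V_i$, runs it again on the union of the $m$ results, and returns the best of the $m+1$ subsets. GREEDI does the same with the greedy algorithm. Both belong to the following class, with $s=k$.

**Definition 3** ($s$-Forwarding Algorithm). *Machine $i$ sees $z$, the names and vectors of the variables in $V_i$, the parameters $n,m,k,\lambda$, and shared random bits. It forwards at most $s$ variables of $V_i$. The output is a subset, of size at most $k$, of the set $U$ of all forwarded variables.*

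Computation is unrestricted, and the final choice within $U$ may use full knowledge of the instance. The class therefore includes the multi-round extension of DPOSS described by Qian *et al.* [2018]. It excludes algorithms that return to discarded variables.

Let $\rho_{\rm arb}$ be the supremum, over all finite $s$ and all $s$-forwarding algorithms, of the worst-case expected ratio on $\lambda$-regular instances with arbitrary partitions. Define $\rho_{\rm rnd}$ likewise for random partitions. Both depend on $k,m,\lambda$, and $\rho_{\rm rnd}\ge\rho_{\rm arb}$.

We record two baselines. The first is the oblivious algorithm of Das and Kempe [2011], which can be run by letting each machine forward its $k$ variables with the largest $|b(x)|$.

**Proposition 1** [Das and Kempe, 2011]. *On a $\lambda$-regular instance, the set $S$ of the $k$ variables with the largest $|b(x)|$ satisfies $f(S)\ge OPT/K_k$.*

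*Proof.* The trace of $C_S$ is $k$, so its largest eigenvalue is at most $k-(k-1)\lambda=\lambda K_k$. By Eq. (1), $f(S)\ge\|b_S\|^2/(\lambda K_k)\ge\|b_O\|^2/(\lambda K_k)\ge OPT/K_k$. □

The second shows that on random partitions, $\lambda$ can replace $\alpha$ in the guarantee of DPOSS.

**Proposition 2.** *On a $\lambda$-regular instance with a random partition, $\mathbb E[f(O\cap V_1)]\ge(\lambda/m)\,OPT$.*

*Proof.* Let $\beta_1$ agree with $\beta$ on $V_1$ and vanish elsewhere. By Eq. (2), $\mathbb E[b^\top\beta_1]=OPT/m$ and
$$\mathbb E[\beta_1^\top C\beta_1]=\frac{OPT+(m-1)\|\beta\|^2}{m^2}\le\frac{OPT}{\lambda m}.$$
Also, $b^\top\beta_1\le(f(O\cap V_1)\cdot\beta_1^\top C\beta_1)^{1/2}$. Taking expectations and applying the Cauchy–Schwarz inequality proves the claim. □

The analysis of Qian *et al.* [2018] runs POSS until every machine reaches a $1-e^{-\lambda}$ fraction of its local optimum. Their theorem and Proposition 2 then give DPOSS an expected ratio of at least $(1-e^{-\lambda})\lambda/\min\{m,k\}$ on random partitions.

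## 4 The Hard Instances

In our instances, the only variables correlated with $z$ share a common noise term. Cancelling that noise takes a whole chain of blocks of further variables, and this chain is hidden among many useless copies. A machine can recognize the last block only if it holds a variable from every earlier block.

Variables that help only by cancelling noise are known as suppressors [Das and Kempe, 2008]. Elenberg *et al.* [2017] hid complementary items among dummies to prove a streaming lower bound for an abstract weakly submodular function. Chains of differences are familiar from lower bounds in convex optimization [Nesterov, 2004; Arjevani and Shamir, 2015]. Here we choose the block size so that a random partition breaks the chain on almost every machine.

**Construction.** Fix positive integers $d,\sigma,D$ with $(d+1)\sigma\le k$. There are $D$ chains. Chain $c$ has blocks $B_{c,0},\dots,B_{c,d}$, each with $\sigma$ positions, so that $n=D(d+1)\sigma$. The names $1,\dots,n$ are assigned to the positions by a uniformly random bijection.

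Take a fixed orthonormal family consisting of a vector $\xi_x$ for each name $x$ and vectors $e_{j,\ell}$ for $1\le j\le d$ and $1\le\ell\le D$. Independent standard Gaussian variables form such a family. Draw independent uniform permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,D\}$, and put $u_{c,j}=e_{j,\pi_j(c)}$. Define the unit vectors
$$g_{c,0}=u_{c,1},\qquad g_{c,j}=\frac{u_{c,j+1}-u_{c,j}}{\sqrt2}\quad(0<j<d),\qquad g_{c,d}=-u_{c,d}.$$
The variable named $x$ in block $B_{c,j}$ and the target are
$$x=\sqrt\mu\,g_{c,j}+\sqrt\lambda\,\xi_x,\qquad z=\frac1{\sqrt\sigma}\sum_{x\in B_{1,0}}\xi_x .$$
The matrix $C-\lambda I$ is a Gram matrix. Hence $C\succeq\lambda I$, which is stronger than $\lambda$-regularity.

We use two partitions. One is the random partition, which we draw by assigning machines to positions, independently of the names and permutations. The other is the *split partition* for $d=1$, which puts all blocks $B_{c,0}$ on machine 1 and all blocks $B_{c,1}$ on machine 2.

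Lemma 1 shows that a good subset needs many variables of $B_{1,d}$. Lemma 2 shows that a machine that misses an earlier block can only guess them.

**Lemma 1.** *If $S\subseteq V$, of any size, contains $N$ variables of $B_{1,d}$, then*
$$\frac{f(S)}{OPT}\le\frac{2d^2\lambda}{\mu\sigma}+\frac{2dN}{\sigma}.$$

*Proof.* Let $\omega_0=\omega_d=1$, and let $\omega_j=\sqrt2$ for $0<j<d$. Then $\sum_j\omega_jg_{1,j}=0$ and $\sum_j\omega_j^2=2d$. So the vector $y=\sum_j\omega_j\sum_{x\in B_{1,j}}x$ has $\|y\|^2=2d\lambda\sigma$ and $\langle y,z\rangle=\sqrt{\lambda\sigma}$. It is a combination of at most $k$ variables, which gives
$$OPT\ge\langle y,z\rangle^2/\|y\|^2=1/(2d).$$

Next, let
$$z'=\sqrt{\frac\lambda\sigma}\Big(\frac1{\sqrt\mu}\sum_{j=1}^du_{1,j}+\frac1{\sqrt\lambda}\sum_{x\in S\cap B_{1,d}}\xi_x\Big).$$
For $x\in S$, the inner product $\langle x,z'\rangle$ is $\sqrt{\lambda/\sigma}$ if $x\in B_{1,0}$ and is 0 otherwise. In particular, the two sums contribute opposite amounts when $x\in S\cap B_{1,d}$. These are also the values of $\langle x,z\rangle$, so $P_Sz=P_Sz'$. Therefore
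$$f(S)\le\|z'\|^2=\frac{d\lambda}{\mu\sigma}+\frac N\sigma .$$
Dividing by $OPT$ completes the proof. □

**Lemma 2.** *Fix an $s$-forwarding algorithm, a machine $i$ and an index $0\le j<d$. Let $N_c$ be the number of variables of $B_{c,d}$ forwarded by machine $i$. Under either partition,*
$$\mathbb E\big[N_1\cdot\mathbf 1\{B_{1,j}\cap V_i=\emptyset\}\big]\le s/D .$$

*Proof.* Fix the random bits of the algorithm, and let $M=\{c: B_{c,j}\cap V_i=\emptyset\}$. For a chain $c\ne1$, consider the following operation on the sample space. For every $l>j$, exchange the values $\pi_l(1)$ and $\pi_l(c)$, and exchange the names and machines of corresponding positions in $B_{1,l}$ and $B_{c,l}$. This is a probability-preserving involution. It changes neither $M$ nor $z$.

Every name keeps its machine. Every name outside $B_{1,j}\cup B_{c,j}$ also keeps its vector, because blocks with index below $j$ use only $\pi_1,\dots,\pi_j$, and blocks with index above $j$ use only $\pi_{j+1},\dots,\pi_d$. So if $1,c\in M$, machine $i$ has the same input and forwards the same names. In that case the operation exchanges $N_1$ and $N_c$.

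Let $w_c=1/|M|$ if $1,c\in M$, and let $w_c=0$ otherwise. We have shown that $\mathbb E[w_cN_1]=\mathbb E[w_cN_c]$. Since $w_c\le w_1$ and $\sum_cN_c\le s$,
$$\mathbb E\big[N_1\mathbf 1\{1\in M\}\big]=\sum_{c=1}^D\mathbb E[w_cN_1]=\sum_{c=1}^D\mathbb E[w_cN_c]\le s\,\mathbb E[w_1].$$
The distribution of $M$ is invariant under permutations of the chains, so $\mathbb E[w_1]=\Pr[M\ne\emptyset]/D\le1/D$. □

**Theorem 1.** *Let $n\ge k$ be a multiple of $2\lfloor k/2\rfloor$. For every $s$-forwarding algorithm, there are an instance with $n$ variables and $C\succeq\lambda I$, and a partition using two machines, such that*
$$\frac{\mathbb E[f(U)]}{OPT}\le\frac{4\lambda}{\mu(k-1)}+\frac{4s}n .$$

*Proof.* Take $d=1$, $\sigma=\lfloor k/2\rfloor\ge(k-1)/2$ and the split partition. Machine 2 holds all of $B_{1,1}$ and none of $B_{1,0}$, so Lemma 2 gives $\mathbb E|U\cap B_{1,1}|\le s/D$. By Lemma 1 and $n=2D\sigma$, the bound holds on average over the instance. Hence it holds for some instance. □

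**Theorem 2.** *Let $d,\sigma$ be positive integers with $(d+1)\sigma\le k$, and let $n\ge k$ be a multiple of $(d+1)\sigma$. For every $s$-forwarding algorithm, there is an instance with $n$ variables and $C\succeq\lambda I$ such that, under a random partition,*
$$\frac{\mathbb E[f(U)]}{OPT}\le\frac{2d^2\lambda}{\mu\sigma}+2d\Big(\frac\sigma m\Big)^d+2d^2(d+1)\frac{ms}n .$$

*Proof.* Consider a position in $B_{1,d}$. Its machine meets each of $B_{1,0},\dots,B_{1,d-1}$ with probability at most $\sigma/m$, independently. So the expected number of variables in $B_{1,d}$ whose machine meets all these blocks is at most $\sigma(\sigma/m)^d$. Every other forwarded variable of $B_{1,d}$ is counted in Lemma 2 for at least one of the $md$ pairs $(i,j)$. Thus
$$\mathbb E|U\cap B_{1,d}|\le\sigma(\sigma/m)^d+mds/D .$$
Lemma 1 and $D\sigma=n/(d+1)$ give the bound on average over the instance. Conditioned on any instance, the partition is still a random partition, so the bound holds for some instance. □

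Both theorems bound $f(U)$, so they remain valid if the output may use all forwarded variables. Their last terms vanish as $n\to\infty$ whenever $s=o(n)$ and the other parameters are fixed.

## 5 The Algorithms

We first show that GREEDI attains the constant 4 of Theorem 1. We then give an algorithm that approaches Theorem 2. Both analyses use one property of the greedy algorithm.

Let $A$ be a symmetric matrix whose diagonal entries all equal $a$ and which is positive definite on any $2k$ coordinates. Define $f_A$ by Eq. (1) with $A$ in place of $C$. For a set $S$ with maximizer $\theta$, we call $r=b-A\theta$ the *residual* of $S$. It vanishes on $S$, and $f_A(S)=b^\top\theta=\theta^\top A\theta$.

**Lemma 3.** *Let $1\le t\le t'\le k$. Run the greedy algorithm for $f_A$ on a set $W$ for $t'$ steps, stopping early if $W$ is exhausted. If the final value is at most $F$, then some prefix $S$ of the greedy sequence has $|S|<t$ and a residual with $r(x)^2\le aF/t$ for all $x\in W$.*

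*Proof.* If $|W|<t$, take $S=W$. Otherwise one of the first $t$ steps gains at most $F/t$. Let $S$ be the set just before that step. Adding $x\in W\setminus S$ with coefficient $r(x)/a$, and keeping the other coefficients, gains $r(x)^2/a$. The greedy step gains at least as much. □

### 5.1 Arbitrary Partitions

The idea is geometric. Each machine's fitted vector lies approximately on the sphere whose diameter joins the origin to the second-round fitted vector. So *half* of the second-round fit is close to all local fits at once. Halving this distance produces the factor 4.

**Theorem 3.** *Suppose $\tau=(\lambda\mu k)^{1/3}\ge1$. On every $\lambda$-regular instance and every partition, GREEDI returns a subset of value*
$$F\ge\frac{4\lambda}{\mu k}\Big(1+\frac5\tau\Big)^{-2}OPT .$$

*Proof.* Let $p=\lceil\tau^2/\mu\rceil$. Since $1\le\tau^2/\mu=\lambda k/\tau\le k$, we have $p\le k$ and $p\le2\tau^2/\mu$. All $m+1$ greedy runs have value at most $F$. Lemma 3 with $A=C$ gives prefixes $S_1,\dots,S_m$ of the first-round runs and a prefix $S_0$ of the second-round run, all contained in $U$. Writing $\theta_i$ and $r_i$ for their maximizers and residuals, we have
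$$|S_i|<p,\quad|r_i(x)|\le\sqrt{F/p}\ \text{ for }x\in V_i\qquad(1\le i\le m),$$
$$|S_0|<k,\quad|r_0(x)|\le\sqrt{F/k}\ \text{ for }x\in U .$$

Put $\delta_i=\theta_i-\theta_0/2$ for $0\le i\le m$. Using $\theta_i^\top C\theta_i=\theta_i^\top b$, we get
$$\delta_i^\top C\delta_i=\theta_i^\top r_0+f(S_0)/4 .$$
Note that $\theta_0(x)r_0(x)=0$ for every $x$. So $\theta_0^\top r_0=0$, and for $i\ge1$,
$$\theta_i^\top r_0=\sum_{x\in S_i}\delta_i(x)r_0(x)\le\|\delta_i\|\sqrt{\frac{pF}k}\le\lambda\|\delta_i\|^2+\frac{pF}{4\lambda k}.$$
It follows that for all $0\le i\le m$,
$$\delta_i^\top Q\delta_i\le\Delta:=\frac F4\Big(1+\frac p{\lambda k}\Big).$$
For any $x\in V$, the matrix $Q$ is positive semidefinite on $S_i\cup S_0\cup\{x\}$. The Cauchy–Schwarz inequality therefore gives $|(Q\delta_i)(x)|\le\sqrt{\mu\Delta}$.

Let $h=b-C\theta_0/2$, so that $h(x)=\langle x,\,z-\frac12P_{S_0}z\rangle$. For every $i$,
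$$h=r_i+Q\delta_i+\lambda\delta_i .$$
For $x\in U$, use this identity with $i=0$. For $x\notin U$, use the index $i$ of its machine, and note that $\delta_i(x)=0=\delta_0(x)$. In both cases,
$$|h(x)-\lambda\delta_0(x)|\le\sqrt{F/p}+\sqrt{\mu\Delta}.$$
Since $\lambda\|\theta_0\|^2\le F$, we have $\lambda\|\delta_0\|\le\sqrt{\lambda F}/2$. Thus
$$\|h_O\|\le\sqrt{\lambda F}/2+\sqrt k\big(\sqrt{F/p}+\sqrt{\mu\Delta}\big).$$

Finally, $\|P_O(z-\frac12P_{S_0}z)\|^2=h_O^\top C_O^{-1}h_O\le\|h_O\|^2/\lambda$. By the triangle inequality,
$$\sqrt{OPT}\le\frac{\sqrt F}2+\frac{\|h_O\|}{\sqrt\lambda}\le\sqrt{\frac{\mu kF}{4\lambda}}\left(\sqrt{\frac{4\lambda}{\mu k}}+\frac2{\sqrt{\mu p}}+\sqrt{1+\frac p{\lambda k}}\right).$$
The first term in parentheses equals $2\lambda\tau^{-3/2}\le2/\tau$. The second is at most $2/\tau$, and the third is at most $\sqrt{1+2/\tau}\le1+1/\tau$. Squaring proves the theorem. □

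### 5.2 Random Partitions

For $m\ge k$, Proposition 1 already gives the ratio that we need. For $m\le k$, Proposition 2 gives only order $1/m$, even when $\lambda$ is close to 1. Algorithm 1 does better in that range. Each machine multiplies the covariances between its distinct variables by $m$, to account for the variables it cannot see. This makes it safe to add up the local solutions. Similar scalings are used for convex problems in distributed coordinate descent [Ma *et al.*, 2015; Richtárik and Takáč, 2016].

---

**Algorithm 1** Scaled Greedy Algorithm

**Input**: a $\lambda$-regular instance, the value $\lambda$, and a partition $V_1,\dots,V_m$ with $m\le k$
**Output**: a subset of $V$ with at most $k$ variables
**Process**:

1. Let $A=\lambda I+m(C-\lambda I)$ and $t=\lfloor k/m\rfloor$.
2. On each $V_i$, run the greedy algorithm for $f_A$ for $\min\{t,|V_i|\}$ steps to obtain $T_i$.
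3. **return** $T=T_1\cup\dots\cup T_m$

---

Machine $i$ needs only the entries of $A$ and $b$ indexed by $V_i$. At most $k$ variables are forwarded in total.

**Theorem 4.** *For $m\le k$, on every $\lambda$-regular instance with a random partition, Algorithm 1 satisfies $\mathbb E[f(T)]\ge OPT/(8K_m)$.*

*Proof.* The matrix $A=\lambda I+mQ$ is positive definite on any $2k$ coordinates, and its diagonal entries equal $a=\lambda K_m$. Let $F_i=f_A(T_i)$, with maximizer $\theta_i$, and let $\theta=\sum_i\theta_i$. The supports of the $\theta_i$ are disjoint, and $Q$ is positive semidefinite on $T$. Hence
$$\theta^\top C\theta\le\sum_i\big(\lambda\|\theta_i\|^2+m\,\theta_i^\top Q\theta_i\big)=\sum_i\theta_i^\top A\theta_i .$$
By Eq. (1), $f(T)\ge\sum_iF_i$.

Let $\beta_i$ agree with $\beta$ on $V_i$ and vanish elsewhere. Let $\theta_i'$ and $r_i'$ be the maximizer and residual of the prefix given by Lemma 3 on machine $i$. The vectors $\beta_i$ and $\theta_i'$ together use at most $2k$ coordinates, so
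$$b^\top\beta_i=\beta_i^\top A\theta_i'+\beta_i^\top r_i'\le\sqrt{F_i}\Big(\sqrt{\beta_i^\top A\beta_i}+\sqrt{a/t}\,\|\beta_i\|_1\Big).$$
The left-hand sides sum to $OPT$. Applying the Cauchy–Schwarz inequality over both $i$ and the partition gives
$$OPT^2\le\mathbb E\Big[\sum_iF_i\Big]\cdot2\,\mathbb E\Big[\sum_i\beta_i^\top A\beta_i+\frac at\sum_i\|\beta_i\|_1^2\Big].\tag{3}$$

Two distinct variables share a machine with probability $1/m$, and the off-diagonal entries of $A$ are $m$ times those of $C$. With Eq. (2), this yields
$$\mathbb E\Big[\sum_i\beta_i^\top A\beta_i\Big]=\beta^\top C\beta+(m-1)\mu\|\beta\|^2\le K_m\,OPT,$$
$$\mathbb E\Big[\sum_i\|\beta_i\|_1^2\Big]\le\|\beta\|^2+\frac{\|\beta\|_1^2}m\le\Big(1+\frac km\Big)\|\beta\|^2\le\frac{3t\,OPT}\lambda .$$
The last step uses $1+k/m\le t+2\le3t$. The second expectation in Eq. (3) is therefore at most $4K_m\,OPT$, and the theorem follows. □

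### 5.3 The Optimal Ratios

**Corollary 1.** *Let $k,m\ge2$, $\lambda\in(0,1)$ and $K=K_{\min\{m,k\}}$.*

*(a) We have $1/K_k\le\rho_{\rm arb}\le9/K_k$. As $\lambda\mu k\to\infty$, uniformly in $m$,*
$$\rho_{\rm arb}=(4+o(1))\frac{\lambda}{\mu k}.$$

*(b) We have $\rho_{\rm rnd}\ge1/(8K)$. If $2\le K\le2^{k-1}$, then $\rho_{\rm rnd}=O(\log^3K/K)$. If also $m(\lceil\log_2K\rceil+1)\le2k$, then $\rho_{\rm rnd}=O(\log^2K/K)$. The implied constants are absolute.*

*(c) If $\lambda$ is fixed, $k\to\infty$ and $m/k^2\to\infty$, then $\rho_{\rm rnd}=(4+o(1))\frac{\lambda}{\mu k}$.*

*Proof.* We let $n\to\infty$ in each use of Theorems 1 and 2.

(a) Theorem 1 gives $\rho_{\rm arb}\le\min\{1,8/(K_k-1)\}\le9/K_k$, and Proposition 1 gives $\rho_{\rm arb}\ge1/K_k$. The asymptotic formula follows from Theorems 1 and 3.

(b) The guarantee follows from Theorem 4 if $m\le k$, and from Proposition 1 otherwise. For the other direction, take
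$$d=\lceil\log_2K\rceil,\qquad\sigma=\big\lfloor\min\{m/2,\ k/(d+1)\}\big\rfloor .$$
Then $1\le d\le k-1$, so $\sigma\ge1$ and $\sigma\ge\min\{m,k\}/(2(d+1))$. Also, $\lambda/(\mu\min\{m,k\})=1/(K-1)\le2/K$. Theorem 2 now gives
$$\rho_{\rm rnd}\le\frac{8d^2(d+1)+2d}{K}.$$
Under the extra condition, $m\le k$ and $\sigma\ge m/4$, and the bound becomes $(16d^2+2d)/K$.

(c) Theorem 2 with $d=1$ and $\sigma=\lfloor k/2\rfloor$ gives $\rho_{\rm rnd}\le4\lambda/(\mu(k-1))+k/m$. Part (a) and $\rho_{\rm rnd}\ge\rho_{\rm arb}$ give the reverse bound. □

## 6 Conclusion

A constant lower bound on the sparse eigenvalues suffices for a constant ratio in centralized sparse regression. We have shown that it does not suffice once machines must discard almost all of their variables without communicating. For fixed $\lambda$, the best ratio has order $1/k$ on arbitrary partitions, already with two machines, and GREEDI attains the optimal leading constant as $k\to\infty$. On random partitions it has order $1/\min\{m,k\}$ up to logarithmic factors. DPOSS achieves both orders, so a worst-case explanation of its much better empirical performance needs further assumptions on the data. We leave open whether the logarithmic factors in Corollary 1(b) can be gained by an algorithm or removed by a better construction.

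## References

[Altschuler *et al.*, 2016] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*, 2016. Full version: arXiv:1605.08795.

[Arjevani and Shamir, 2015] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

[Barbosa *et al.*, 2015] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

[Das and Kempe, 2008] A. Das and D. Kempe. Algorithms for subset selection in linear regression. In *STOC*, 2008.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[Elenberg *et al.*, 2017] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. In *NIPS*, 2017.

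[Indyk *et al.*, 2014] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

[Khanna *et al.*, 2017] R. Khanna, E. Elenberg, A. Dimakis, S. Negahban, and J. Ghosh. Scalable greedy feature selection via weak submodularity. In *AISTATS*, 2017.

[Ma *et al.*, 2015] C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik, and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. In *ICML*, 2015.

[Miller, 2002] A. Miller. *Subset Selection in Regression*. Chapman and Hall/CRC, 2nd edition, 2002.

[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

[Mirzasoleiman *et al.*, 2013] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. In *NIPS*, 2013.

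[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, 2015.

[Qian *et al.*, 2018] C. Qian, G. Li, C. Feng, and K. Tang. Distributed Pareto optimization for subset selection. In *IJCAI*, pages 1492–1498, 2018.

[Richtárik and Takáč, 2016] P. Richtárik and M. Takáč. Distributed coordinate descent method for learning with big data. *Journal of Machine Learning Research*, 17(75):1–25, 2016.
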